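# Lower Bounds for Exact Re-Planning in the Stochastic Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic multiple-choice knapsack problem with unknown distributions, in which at most one of $K$ random items is chosen at each of $T$ steps and all items are observed afterwards. The algorithm OPT-S-MCKP solves the Bellman equations of the empirical distribution at every step, and has been claimed to lose only $\tilde O(\sqrt T)$ against the optimal policy. We show that this guarantee is false. For every large $T$, we construct an instance with seven correlated items, bounded values and weights in $\{1,2,3\}$ on which the loss is $\Omega(T^{3/4}/(\ln T)^{1/4})$, however ties are broken. We also determine the cost of re-planning. If the estimate is refreshed at $R$ evenly spaced times per doubling of the sample, with $R\le T^{1/4}/(\ln T)^{3/4}$, the worst-case loss over instances of this size is $\Theta(T^{2/3}R^{1/3})$. For larger $R$, the exponent $3/4$ is exact when the observations are independent of the items actually loaded. Without that independence, we prove only the lower bound in this range.

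## 1 Introduction

Knapsack problems ask for a valuable collection of items whose total weight respects a capacity. In many sequential applications, the value and weight of an item become known only after it has been chosen. The stochastic multiple-choice knapsack problem (S-MCKP) of [Tran-Thanh *et al.*, 2015] is a basic model of this kind. At each of $T$ steps, a decision maker picks at most one of $K$ items, and then sees the values and weights of all of them.

When the distributions are known, dynamic programming gives an optimal policy, called OPT-S-MCKP. When they are unknown, there is no need to explore, because every item is observed at every step. It is thus natural to solve the same dynamic program with the current empirical distributions, take its first action, and repeat. Theorem 2 of [Tran-Thanh *et al.*, 2015] states, with a proof sketch, that this loses at most
$$V\big(2\sqrt{T\ln 2T}+2K+1\big),$$
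where $V$ bounds the values. The claim is plausible, since much cruder planners based on linear programming attain $\tilde O(\sqrt T)$.

We show that exact planning is polynomially worse than this, and that refreshing the estimate more often increases its worst-case loss. The reason is that an exact planner will commit capacity early in return for a tiny gain. When the estimate moves, it undoes the commitment at a much larger cost. Our contributions are as follows:

- We prove that OPT-S-MCKP can lose $\Omega(T^{3/4}/(\ln T)^{1/4})$ with one knapsack, seven correlated items, values at most $15$ and weights in $\{1,2,3\}$. The instance depends on $T$, as is usual for worst-case bounds.
- With $R$ evenly spaced refreshes per doubling of the sample, we prove that the worst-case loss over instances of this size is $\Theta(T^{2/3}R^{1/3})$, for $R\le T^{1/4}/(\ln T)^{3/4}$. Moreover, no fixed refresh schedule that includes the first two steps improves on $T^{2/3}$.
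- When the observations are independent of the loaded items, we prove an $O(T^{3/4})$ upper bound for every $R$, with $K$ and the ranges of values and weights fixed. Our lower bounds hold in this setting too, so they determine its worst-case loss up to a factor $O((\ln T)^{1/4})$.

Section 2 reviews related work and Section 3 defines the model. The lower bounds (Theorems 1 and 2) are in Section 4, and the upper bounds (Theorems 3 and 4) are in Section 5.

## 2 Related Work

The closest work is [Tran-Thanh *et al.*, 2015], whose model and Bellman equations we use. The problem itself admits square-root loss. In particular, [Badanidiyuru *et al.*, 2013] achieve $\tilde O(\sqrt{KT})$ for bounded values and weights and capacity $\Omega(T)$, even when only the chosen item is observed. [Chen *et al.*, 2024] obtain $O(\sqrt{T\ln T})$ by re-solving the empirical *linear* program at every step, under full feedback, finite support and capacity proportional to $T$. Lower bounds that apply to all algorithms, such as those of [Sankararaman and Slivkins, 2021], therefore cannot exceed $\tilde O(\sqrt T)$ in this regime.

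The effect of re-solving has mostly been studied for relaxations. [Secomandi, 2008] showed that re-solving an approximate program need not help. [Bumpensanti and Wang, 2020] and [Vera *et al.*, 2021] designed re-solving rules with bounded loss. More recently, [Chen, 2026] proved that frequent re-solving of a degenerate linear program can lose $\Omega(T)$ in allocation problems with an additional controlled Markov state, while infrequent re-solving loses $O(\sqrt T)$. That failure occurs with known distributions and comes from the relaxation. In contrast, our planner is exact, and the failure comes from its interaction with estimation.

Finally, [Liang *et al.*, 2026] show that planning on empirical estimates without exploration is efficient in decision processes with exogenous noise. Their bounds grow with the square root of the number of episodes, whereas S-MCKP requires learning within one long episode.

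Our proofs use three standard tools: reduced costs, an interchange argument, and the telescoping behind the simulation lemma of [Kearns and Singh, 2002].

## 3 The S-MCKP Model

The knapsack has integer capacity $C$. At each step $t\le T$, a vector $(v_t(k),w_t(k))_{k=1}^K$ is drawn independently from a fixed joint distribution, with $v_t(k)\in[0,V]$ and $w_t(k)\in\{1,\dots,W\}$. Before seeing it, the decision maker chooses an item. She may also choose the *null item* $0$, which has value and weight $0$.

A *model* $\theta=(\mu_k,p_k)_k$ lists the mean value and the weight distribution of each item. With capacity $c$ and $n$ steps remaining, let $G_\theta(c,n)=0$ if $c\le0$ or $n=0$. Otherwise, let
$$G_\theta(c,n)=\max_{0\le k\le K}\Big\{\mu_k+\sum_w p_k(w)\,G_\theta(c-w,n-1)\Big\}.\tag{1}$$
These are Eqs (2)–(4) of [Tran-Thanh *et al.*, 2015], indexed by the remaining time. A maximiser in Eq (1) is called *optimal* at $(c,n)$. The function $G_\theta$ is nondecreasing in both arguments.

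The *performance loss* of an algorithm is $G_{\theta^*}(C,T)$ minus its expected total value, where $\theta^*$ is the true model. As in Eq (1), the item that exhausts the capacity is credited. Scoring it as zero would change any algorithm's total by at most $V$, and would not affect our rates.

Let $\hat\theta_t$ be the empirical model of the first $t$ observations, and let $c_t$ be the capacity left after $t$ steps. A *schedule* is a deterministic set of refresh times that contains $1$ and $2$. We write $r(t)$ for the last refresh time not exceeding $t$. The algorithm is as follows.

**Initialisation:** Choose a random non-null item at step $1$.

**Iterative steps:** For $t=1,\dots,T-1$, while $c_t>0$:

1. Choose an item that is optimal at $(c_t,T-t)$ in the model $\hat\theta_{r(t)}$.
2. Load it, update the capacity, and record observation $t+1$.

Ties are broken by any rule, possibly randomised, that depends on the current estimate and state.

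For a power of two $R$, let $\mathrm{OPT}_R$ be the algorithm whose refresh times in $[2^j,2^{j+1})$ are the multiples of $\max\{1,2^j/R\}$. Thus $\mathrm{OPT}_1$ refreshes at powers of two. For $R\ge T$, the algorithm refreshes at every step and is exactly OPT-S-MCKP.

In the original problem, observation $t$ is the vector from which the item of step $t$ is loaded. We call this *shared observations*. We also consider *independent observations*, where it is an independent copy of that vector. Only Theorem 4 is restricted to the second setting. The other results hold in both.

## 4 Lower Bounds on the Performance Loss

We state the following two theorems. Both hold for every tie-breaking rule.

**Theorem 1** *There are absolute constants $\kappa>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every power of two $R$, there is an instance with $K\le7$, $V\le15$, $W\le3$ and $T\le C\le 2T+1$ on which the performance loss of $\mathrm{OPT}_R$ is at least*
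$$\kappa\min\Big\{T^{2/3}R^{1/3},\ \frac{T^{3/4}}{(\ln T)^{1/4}}\Big\}.$$

**Theorem 2** *For every large $T$, there is an instance with three independent items, $V=3$, $W=2$ and $T\le C\le2T$ on which the performance loss is at least $T^{2/3}/512-O(\sqrt T)$ under every schedule.*

Taking $R\ge T$ in Theorem 1 gives the bound for OPT-S-MCKP. We begin with Theorem 2, where the planner makes a single premature commitment. The instance of Theorem 1 makes it commit and retract repeatedly. Throughout, $T$ is sufficiently large, and we do not optimise constants.

Both proofs use the following fact. Suppose that item $k$ has mean weight at most $C/T$ and weight variance at most $1$. If it is always chosen, the number of uncredited steps is at most $(\sum_{t\le T}w_t(k)-C)^+$, whose mean is at most $\sqrt T$. Hence
$$G_{\theta^*}(C,T)\ge\mu_k\,(T-\sqrt T).\tag{2}$$

### 4.1 A Bound for Every Schedule

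*Proof of Theorem 2.* Let $\delta=T^{-1/3}$ and $C=T+\lceil\delta T\rceil$. The items are independent:

- Item 1 has weight $1$ and value $2$.
- Item 2 has weight $1+b$ and value $2+b$, where $b$ is a fair bit.
- Item 3 has weight $2$ with probability $\delta$, and $1$ otherwise. Independently, it has value $3$ with probability $\frac12+\delta$, and $1$ otherwise.

The mean value of items 1 and 3 is twice their mean weight, while item 2 falls short of this by $\frac12$. The total loaded weight is at most $C+1$. So an algorithm that chooses item 2 a total of $N$ times collects at most $2(C+1)-\frac12\mathbb E N$ in expectation. By Eq (2) for item 3, its loss is at least $\frac12\mathbb EN-O(\sqrt T)$.

Consider an empirical model in which $\mu_3\le2$ and the frequency $p$ of $b=1$ lies in $(0,1)$. Item 3 is then never better than item 1. We claim that, for $c,n\ge1$,
$$G(c,n)=2\min\{c,n\}+p+\mathbb E\min\{(c-n)^+,\mathrm{Bin}(n-1,p)\}.$$
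This is clear if $c=1$ or $n=1$. Otherwise we use induction on $n$.

- If $c\le n$, item 1 yields $2c+p$, item 2 yields at most $2c$, and the null item yields at most $2c+p$.
- If $c>n$, item 2 yields the displayed expression. Item 1 yields the same expression with $\mathrm{Bin}(n-2,p)$, which is strictly smaller. The null item yields at least $1$ less than item 1.

In particular, item 2 is the only optimal choice when $c>n\ge2$.

Now let $2\le t\le T^{2/3}/32$. Then $c_t-(T-t)\ge\delta T-t>0$, and the sample size $r=r(t)$ lies in $[2,t]$. We have $0<p<1$ with probability at least $\frac12$. By Pinsker's inequality, the $r$ observed values of item 3 are within total variation distance $\sqrt{2r\delta^2}\le\frac14$ of uniform draws from $\{1,3\}$. So $\mu_3\le2$ with probability at least $\frac14$, independently of $p$. Item 2 is therefore chosen at step $t+1$ with probability at least $\frac18$. Summing over $t$ proves the theorem. ∎

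### 4.2 An Instance with Seven Items

Set
$$\beta=e^{-13},\qquad \eta=\beta/600,\qquad \gamma=T^{-2},\qquad h=\lceil\sqrt{12T\ln T}\,\rceil.$$
Let $\tau$ be the largest power of two such that
$$\tau\le\min\big\{\eta T/\sqrt h,\ (\eta T)^{2/3}R^{1/3}\big\}.\tag{3}$$
Then $h\le\tau\le T^{3/4}$, and our goal is a loss of $\Omega(\tau)$. Choose $C\in\{2T,2T+1\}$ so that $C-T$ is odd.

There is a *base item* $A$. For each *side* $\sigma\in\{+1,-1\}$, there is also a *twin* $A^\sigma$ and two *extreme items* $B^\sigma_1,B^\sigma_2$. A vector is generated as follows.

1. Each of the six items other than $A$ is the *label* of the vector with probability $1/\tau$. With the remaining probability, there is no label.
2. If there is no label, draw a uniform sign $\xi$. If the label is on side $\sigma$, set $\xi=-\sigma$. Thus $\xi$ is a uniform sign overall.
3. Assign the weights by the table below.

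| Item | Weight if it is not the label | Weight if it is the label |
|---|---|---|
| $A$ | $2+\xi$ | – |
| $A^\sigma$ | $2+\xi$ | $2+\sigma$ |
| $B^\sigma_i$ | $2+\sigma$ | $2$ |

The value of $A$ is $13-\gamma$. Every other item has value
$$v(k)=13+2u(k)-|u(k)|,\qquad u(k)=w(k)-2-\xi.\tag{4}$$
All values lie in $[7,15]$. An item on side $\sigma$ always has $\sigma u(k)\ge0$, and so $v(k)=13+(2-\sigma)u(k)$.

Extreme items are costly. By Eq (4), every non-null item has $v(k)\le9+2w(k)-2\xi-|u(k)|$. An extreme item has $\mathbb E|u(k)|=1-1/\tau\ge\frac12$, and the total loaded weight is at most $C+2$. Let $N$ be the number of extreme items chosen in the first $2\tau$ steps. The expected total value is then at most $13T+6-\frac12\mathbb EN$. Applying Eq (2) to $A$ gives
$$\text{loss}\ \ge\ \tfrac12\mathbb EN-13\sqrt T-7.\tag{5}$$

The intuition behind the construction is as follows. The planner forecasts a surplus or deficit of capacity, which it intends to correct with extreme items. Ordinarily it would postpone this correction. Here, however, the capacity has the wrong parity, and only the rare weight $2$ of an extreme item can repair it cheaply. Whether $A$ or a twin is the better filler depends on whether that repair happens. So the planner makes its correction at once, in order to find out. Since the forecast is mostly estimation noise, it then has to keep correcting.

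### 4.3 The Choices of the Planner

In this subsection we fix an empirical model, and all means and probabilities refer to it. We call it *regular* if at least one of $B^-_1,B^-_2$ has not occurred as a label. Let $D^-$ be such an item. Its weight is always $1$.

**Lemma 1** *In a regular model, (a) the null item is not optimal when $c\ge n\ge1$; and (b) $D^-$ is optimal when $2\le c\le n$.*

*Proof.* Let $\bar\xi$ be the mean of the observed signs. The mean value of $D^-$ is $d=10-3\bar\xi\ge7$. Let $\varphi_k$ be the probability that item $k$ has weight at least $2$. Since $v(k)\le13+3u(k)=10-3\xi+3(w(k)-1)$, every non-null item satisfies
$$\mu_k\le d+6\varphi_k.\tag{6}$$

(a) We show by induction on $n$ that $G(c,n)\le G(c-1,n)+6$ whenever $c\ge n+1$. The case $n=0$ is trivial. By Eq (6) and the induction hypothesis, a non-null item $k$ yields at most
$$d+6\varphi_k+G(c-2,n-1)+6(1-\varphi_k)\le G(c-1,n)+6,$$
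where the inequality follows by choosing $D^-$ at $(c-1,n)$. The null item yields $G(c,n-1)\le G(c-1,n-1)+6\le G(c-1,n)+6$. This completes the induction.

For $c\ge n$, the null item therefore yields at most $G(c-1,n-1)+6$, while $D^-$ yields $G(c-1,n-1)+d$.

(b) Let $\mu^*=\max_k\mu_k$. Put $g(c)=\mu^*+d(c-1)$ for $c\ge1$, and $g(c)=0$ otherwise. For $c\ge2$ and non-null $k$, Eq (6) gives
$$g(c)-\mathbb E\,g(c-w(k))\ge d+d\varphi_k\ge\mu_k.$$
For $c=1$ the left side is $\mu^*\ge\mu_k$. Hence $G(c,n)\le g(c)$ by induction on $n$. When $c\le n$, this bound is attained by $c-1$ copies of $D^-$ followed by an item of mean value $\mu^*$. ∎

We call the model *primed* if:

- its sample size $r$ lies in $[\tau,2\tau]$, and $|\bar\xi|\le\frac14$; and
- exactly four observations are labelled, their labels being $A^+$, $A^-$ and one extreme item from each side.

A primed model is regular. For the rest of the subsection the model is primed, and $q=1/r$. On side $\sigma$, let $F^\sigma$ be the extreme item that has been a label, and let $D^\sigma$ be the other one.

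Write $z_k=w(k)-2$, with mean $\bar z_k$. Then:

- $A$ and $A^\sigma$ have $z=\pm1$, with means $\bar\xi$ and $\bar\xi+2\sigma q$, respectively.
- $D^\sigma$ has $z=\sigma$.
- $F^\sigma$ has $z=0$ with probability $q$, and $z=\sigma$ otherwise.

The largest mean value is $\mu^*=14-\bar\xi$, attained by $D^+$.

**From values to costs.** We describe a state $(c,n)$ by
$$m=n-1,\qquad y=c-1-2m,\qquad x=y-m\bar\xi.$$
Here $x$ is the forecast surplus. We only consider states with $-2\le c\le3T$ and $0\le m<T$. A state is *terminal* if $m=0$ or $c\le0$. It is *even* or *odd* according to the parity of $y+m=c-n$. Choosing $k$ moves $(y,m)$ to $(y-z_k,m-1)$, which preserves the parity exactly when $z_k=\pm1$.

For $\lambda\in\{1,2,3\}$, define
$$J_\lambda(y,m)=\mu^*+13m+\lambda x-G(c,n),\qquad \rho_\lambda(k)=13+\lambda(\bar z_k-\bar\xi)-\mu_k.$$
At non-terminal states, Eq (1) becomes
$$J_\lambda(y,m)=\min_k\big\{\rho_\lambda(k)+\mathbb E\,J_\lambda(y-z_k,m-1)\big\},\tag{7}$$
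with the same optimal items for every $\lambda$. The running costs are nonnegative. Indeed, $\rho_\lambda(A)=\gamma$, $\rho_\lambda(0)=13-\lambda(2+\bar\xi)\ge1$, and
$$\rho_\lambda(k)=|\lambda-2+\sigma|\cdot|\bar z_k-\bar\xi|\quad\text{for $k$ on side $\sigma$}.$$
At a terminal state with $c\ge1$ we have $J_\lambda=\lambda y$ and $y\ge0$. At one with $c\le0$ we have $J_\lambda\ge13+13m-3(3+\frac94m)\ge1$. So the terminal cost is $0$ at $(y,m)=(0,0)$, and at least $1$ elsewhere. It follows from this and the definition that $0\le J_\lambda\le23T$.

Now fix a side $\sigma$, and write $J=J_{2-\sigma}$, $\rho=\rho_{2-\sigma}$ and $\varepsilon=23T^{-5}$. The items $A^\sigma,D^\sigma,F^\sigma$ have $\rho=0$. All the others have $\rho\ge\min\{\gamma,4q\}=\gamma$.

We will use that $2qT\le h$. We will also use the maximal Azuma–Hoeffding inequality in the following form. If each increment of a martingale lies conditionally in an interval of length $2$, then it rises by $h$ from its initial value within $T$ steps with probability at most $e^{-h^2/2T}\le T^{-6}$.

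**Lemma 2** *Let $(y,m)$ be non-terminal.*

*(a) If it is even, $\sigma y\le m$ and $\sigma x\ge2h$, then $J(y,m)\le\varepsilon$.*

*(b) If it is odd and $0\le\sigma x\le r/4$, then $J(y,m)\ge\frac13$.*

*Proof.* (a) The gap $m-\sigma y$ is even and nonnegative. Choosing $A^\sigma$ lowers it by $0$ or $2$, and choosing $D^\sigma$ leaves it unchanged. Choose $A^\sigma$ until the gap is $0$, and $D^\sigma$ thereafter. This has no running cost.

Draw $m$ outcomes $z^{(1)},\dots,z^{(m)}$ of $A^\sigma$ in advance. If $\sigma\sum_i z^{(i)}\le\sigma y$, the gap reaches $0$ and the policy ends at $(0,0)$. The final capacity is then $1$, so it was not exhausted earlier. The mean of $\sigma\sum_iz^{(i)}$ is $\sigma y-\sigma x+2qm\le\sigma y-h$. Hence the policy fails with probability at most $T^{-6}$, and in that case it pays at most $23T$.

(b) Follow an optimal policy until a terminal state, and let $N_F$ count its choices of $F^+$ and $F^-$. Both have $\rho_2\ge\frac12$. Thus
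$$\mathbb EN_F\le2J_2(y,m)=2\big(J(y,m)+\sigma x\big).$$
So an outcome $z=0$ occurs with probability at most $q\,\mathbb EN_F\le2qJ(y,m)+\frac12$. If none occurs, the policy either uses the null item or ends in an odd state, and so it pays at least $1$. Hence $J(y,m)\ge\frac12-2qJ(y,m)$, which gives the claim. ∎

The next lemma shows that the planner acts immediately on a forecast of order $\sqrt{T\ln T}$, although at least half of the horizon remains.

**Lemma 3** *Let $(y,m)$ be odd, with $T/2\le m<T$ and $5h\le\sigma x\le r/5$. Then every optimal item at $(y,m)$ is $D^\sigma$ or $F^\sigma$.*

*Proof.* We have $|y|\le r/5+m/4\le m/2$, and so $n<c\le3T$. Let $Q(k)$ be the expression minimised in Eq (7), and let $J'=J(y-\sigma,m-1)$. Lemma 2(a) applies to $(y,m-1)$, and Lemma 2(b) applies to $(y-\sigma,m-1)$. Hence
$$Q(D^\sigma)=J'\ge\tfrac13,\qquad Q(F^\sigma)\le(1-q)J'+q\varepsilon.\tag{8}$$

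*The twin is not optimal.* The weight distribution of $A^\sigma$ is a mixture of those of $A$ and $D^\sigma$, in which $D^\sigma$ has coefficient $\alpha=q/\mathbb P(z_A=-\sigma)\in[q,1)$. By Eq (8), $Q(D^\sigma)\ge Q(F^\sigma)+q/4\ge J(y,m)+q/4$. Therefore
$$Q(A^\sigma)=(1-\alpha)\big(Q(A)-\gamma\big)+\alpha Q(D^\sigma)\ge J(y,m)-\gamma+q^2/4>J(y,m).$$

*No item of positive cost is optimal.* Suppose that $k$ is optimal and $\rho(k)\ge\gamma$. Follow an optimal policy that starts with $k$, and call its states $S_i=(y_i,m_i)$, with corresponding $c_i,n_i,x_i$. Stop at the first $j\ge1$ at which either

- $\sigma x_j<3h$, which we call an *escape*; or
- $S_j$ is non-terminal and one of $D^\sigma,F^\sigma$ is optimal there.

Define the shifted states $S_i'=(y_i-\sigma,m_i-1)$, which have capacity $c_i-2-\sigma$. We check that $j$ exists, and that $S_i$ and $S_i'$ are non-terminal for $i<j$. We use the identity $c_i=1+x_i+m_i(2+\bar\xi)$.

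If $\sigma=+1$, then $c_i\ge3h$ in the absence of an escape. With this much capacity, $D^+$ is optimal when $m_i=1$. So $m_i\ge2$ for $i<j$, as required.

If $\sigma=-1$, then $x_i\le-3h$ and $c_i\ge-2$ force $m_i\ge h$ in the absence of an escape. Initially $c_0>n_0$. If $i<j$ and $c_i>n_i$, then $c_{i+1}\ge2$. Should $c_{i+1}\le n_{i+1}$ hold, Lemma 1(b) gives $j=i+1$. So $c_i>n_i>h$ for all $i<j$, as required. By Lemma 1(a), the null item is not used before time $j$ in this case.

In both cases, every item $k'$ used before time $j$ has $\sigma(\bar z_{k'}-\bar\xi)\le2q$. The total downward drift of $\sigma x_i$ is thus at most $2qT\le h$. Since $\sigma x_0\ge5h$, an escape has probability at most $T^{-6}$.

Let $\Lambda\ge\gamma$ be the expected running cost paid before time $j$. The same choices can be made along the shifted states. Therefore
$$J(y,m)=\Lambda+\mathbb EJ(S_j),\qquad J'\le\Lambda+\mathbb EJ(S_j').$$
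Unless there is an escape, $D^\sigma$ or $F^\sigma$ is optimal at $S_j$, which gives $J(S_j)\ge(1-q)J(S_j')$. Hence
$$J(y,m)-(1-q)J'\ge q\Lambda-23T\cdot T^{-6}\ge q\gamma-\varepsilon.$$
By Eq (8) and $q\gamma\ge T^{-3}$, we get $J(y,m)-Q(F^\sigma)\ge q\gamma-2\varepsilon>0$. This contradicts Eq (7). ∎

### 4.4 Performance Analysis of the Instance

*Proof of Theorem 1.* Let $R_0=25600/(\beta\eta^2)$. For $R<R_0$, the result follows from Theorem 2. So assume $R\ge R_0$, and run $\mathrm{OPT}_R$ on the instance of Section 4.2. Probabilities now refer to the actual run.

**Reaching a primed model in an odd state.** Let $\mathcal E$ be the following event:

- Exactly four of the first $\tau$ observations are labelled, by $A^+$, $A^-$ and one extreme item from each side. None of the next $\tau$ observations is labelled.
- No item of weight $2$ is loaded in the first $2\tau$ steps.

The first condition has probability
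$$\tau(\tau-1)(\tau-2)(\tau-3)\,\frac4{\tau^4}\Big(1-\frac6\tau\Big)^{2\tau-4}=4e^{-12}+o(1).$$
With shared observations, condition on all labels except for the indices $i\in\{1,2\}$ of the two extreme labels. Each index is a fair coin that is independent of the earlier history. So both labels miss the chosen item with probability at least $\frac14$. With independent observations, the second condition has conditional probability at least $(1-1/\tau)^{2\tau}=e^{-2}+o(1)$. In both cases, $\mathbb P(\mathcal E)\ge\beta$.

On $\mathcal E$, every model used in the first $2\tau$ steps is regular, and $c_t\ge2T-3t\ge T-t$. By Lemma 1(a), the null item is not chosen. All loaded weights are therefore odd. Since $C-T$ is odd, the state stays odd throughout these steps.

**Controlling the forecast.** Let $m_t=T-t-1$ and $y_t=c_t-1-2m_t$. Let $X_t$ be the sum of the first $t$ observed signs, which is a simple random walk. The forecast used at step $t+1$ is
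$$x_t=y_t-m_tX_{r(t)}/r(t).$$
For $t\in[\tau,2\tau)$ we have $r(t)\ge\tau$, because $\tau$ is a refresh time. We exclude three events, each of probability at most $\beta/4$.

(i) *The event $\max_{t\le2\tau}|X_t|>\tau^2/(20T)$.* By Kolmogorov's inequality and the maximality of $\tau$ in Eq (3), its probability is at most
$$\frac{800\,T^2}{\tau^3}\le6400\max\Big\{\frac{h^{3/2}}{\eta^3T},\ \frac1{\eta^2R}\Big\}\le\frac\beta4.$$
Outside this event, $|x_t-y_t|\le\tau/20$ and $|\bar\xi|\le\frac14$ for all $t\in[\tau,2\tau)$.

(ii) *The running sum of the loaded $z$ values of $A,A^+,A^-$ exceeds $\tau/40$ in absolute value by time $2\tau$.* These items have true mean $|\mathbb Ez|\le2/\tau$. So the sum is within $4$ of a martingale of variance at most $2\tau$, and the probability is $O(1/\tau)$. On $\mathcal E$ and outside this event, $|y_t|\le2+\tau/40+N\le\tau/20+N$ for all $t\le2\tau$.

(iii) *More than half of the times $t\in[\tau,2\tau)$ have $|x_t|<5h$.* Let $\ell=\max\{h,\tau/R\}$. This is an integer with $\ell\le\tau$, and Eq (3) gives $\tau\sqrt\ell\le\eta T$. Fix $t$, write $r=r(t)$, and condition on the history up to time $r-\ell$.

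Since $t-r\le\ell$, we have $|y_t-y_{r-\ell}|\le4\ell$. So $|x_t|<5h$ implies $|m_tX_r/r-y_{r-\ell}|<9\ell$. This confines $X_r-X_{r-\ell}$ to an already determined interval of length $18\ell r/m_t\le72\ell\tau/T$. An $\ell$-step simple random walk has no atom larger than $\ell^{-1/2}$. Therefore
$$\mathbb P(|x_t|<5h)\le72\eta+h^{-1/2}\le\beta/8.$$
Markov's inequality bounds the probability of event (iii) by $\beta/4$.

**Counting extreme items.** With probability at least $\beta/4$, the event $\mathcal E$ occurs and none of (i)–(iii) does. Suppose that, in addition, $N\le\tau/10$. Then for every $t\in[\tau,2\tau)$ the model is primed, the state is odd, and $|x_t|\le\tau/5\le r(t)/5$. At least $\tau/2$ of these times have $|x_t|\ge5h$. At each of them, Lemma 3 with $\sigma=\operatorname{sign}x_t$ forces an extreme item. This gives $N\ge\tau/2$, a contradiction.

Hence $\mathbb EN\ge\beta\tau/40$. By Eq (5), the loss is at least $\beta\tau/80-13\sqrt T-7$. Since $\tau$ is at least half of the right side of Eq (3), the theorem follows. ∎

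## 5 Upper Bounds on the Performance Loss

We now turn to the tightness of Theorem 1. Let $L=VW\sqrt K$.

**Theorem 3** *On every instance, with shared or independent observations, the performance loss of $\mathrm{OPT}_R$ is at most $9L\,T^{2/3}R^{1/3}$.*

**Theorem 4** *On every instance with independent observations, and for every $R$, the performance loss of $\mathrm{OPT}_R$ is at most $10\,KVW^{3/2}\,T^{3/4}$.*

For fixed $K\ge7$, $V\ge15$ and $W\ge3$, Theorem 3 matches Theorem 1 up to a constant when $R\le T^{1/4}/(\ln T)^{3/4}$. Together with Theorem 2, it also shows that refreshing at powers of two gives the best worst-case order among all schedules.

### 5.1 A Decomposition of the Loss

Since $G_\theta(1,n)\le V$, induction in Eq (1) gives $0\le G_\theta(c+1,n)-G_\theta(c,n)\le V$. Let $P_k$ be the distribution function of $p_k$, and define
$$\|\theta'-\theta\|=\max_k\Big(|\mu_k'-\mu_k|+V\sum_{w=1}^{W-1}|P_k'(w)-P_k(w)|\Big).$$
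Summation by parts gives
$$\Big|\mu_k'-\mu_k+\sum_w\big(p_k'(w)-p_k(w)\big)G_\theta(c-w,n-1)\Big|\le\|\theta'-\theta\|.\tag{9}$$
By induction, it follows that
$$|G_{\theta'}(c,n)-G_\theta(c,n)|\le n\,\|\theta'-\theta\|.\tag{10}$$

The averages of the first $a$ and the first $b\ge a$ independent copies of a variable $Y$ have a difference of variance $(1/a-1/b)\operatorname{Var}Y$. We apply Minkowski's inequality for each item, and bound the maximum of the squares by their sum. This gives
$$\big(\mathbb E\|\hat\theta_b-\hat\theta_a\|^2\big)^{1/2}\le L\sqrt{1/a-1/b}.\tag{11}$$
The same holds for $b=\infty$, with $\hat\theta_\infty=\theta^*$.

Fix a power of two $t_0<T$, and let $t_0<t_1<\cdots$ be the refresh times in $[t_0,T)$. We let the observations continue after the capacity is exhausted. Define
$$\Psi_t=G_{\hat\theta_{r(t)}}(c_t,T-t),\qquad \Delta_i=\big(G_{\hat\theta_{t_{i+1}}}-G_{\hat\theta_{t_i}}\big)(c_{t_{i+1}},T-t_{i+1}).$$
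By Eqs (1) and (9), the value collected at step $t+1$ plus $G_{\hat\theta_{r(t)}}(c_{t+1},T-t-1)$ has conditional mean at least $\Psi_t-\|\hat\theta_{r(t)}-\theta^*\|$. Summing over $t\ge t_0$ and using Eq (11), the algorithm collects at least
$$\mathbb E\Psi_{t_0}-LT/\sqrt{t_0}+\sum_i\mathbb E\Delta_i.$$
On the other hand, the Lipschitz bound and Eq (10) give
$$G_{\theta^*}(C,T)\le V(W+1)t_0+G_{\theta^*}(c_{t_0},T-t_0)\le2Lt_0+\Psi_{t_0}+T\|\hat\theta_{t_0}-\theta^*\|.$$
Combining the two bounds, we obtain
$$\text{loss}\ \le\ 2Lt_0+\frac{2LT}{\sqrt{t_0}}-\sum_i\mathbb E\Delta_i.\tag{12}$$
This also holds for $t_0\ge T$, with an empty sum, because the loss is at most $VT$.

### 5.2 Performance Analysis of the Schedules

*Proof of Theorem 3.* By Eqs (10) and (11), $\mathbb E|\Delta_i|\le LT\sqrt{1/t_i-1/t_{i+1}}$. The interval $[2^j,2^{j+1}]$ contains at most $R$ gaps between refresh times. By the Cauchy–Schwarz inequality, they contribute at most $LT\sqrt{R/2^{j+1}}$. Summing over $2^j\ge t_0$ gives at most $3LT\sqrt{R/t_0}$. The theorem follows from Eq (12) with $T^{2/3}R^{1/3}\le t_0<2T^{2/3}R^{1/3}$. ∎

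*Proof of Theorem 4.* Fix $i$, and write $a=t_i$, $b=t_{i+1}$, $\theta=\hat\theta_a$ and $\theta'=\hat\theta_b$. The first $b$ choices use no observation later than $a$. As the observations are independent of the loaded items, $(\theta,c_b)$ is independent of observations $a+1,\dots,b$. Thus
$$\mathbb E[\theta'-\theta\mid\theta,c_b]=\frac{b-a}{b}\,(\theta^*-\theta).\tag{13}$$

Take a deterministic optimal policy for $\theta$, started at $(c_b,T-b)$. Let $\mathcal P$ and $\mathcal P'$ be the distributions of its trajectory of states and chosen items under $\theta$ and $\theta'$. For a trajectory $\omega$, let $H_\omega(\theta'-\theta)$ be the sum along $\omega$ of the expression inside the absolute value in Eq (9). This is linear in $\theta'-\theta$, and is at most $T\|\theta'-\theta\|$ in absolute value.

By telescoping Eq (1), the value of the policy under $\theta'$ is $G_\theta(c_b,T-b)+\mathbb E_{\mathcal P'}H_\omega(\theta'-\theta)$. This is a lower bound on $G_{\theta'}(c_b,T-b)$. Consequently,
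$$\Delta_i\ge\mathbb E_{\mathcal P}H_\omega(\theta'-\theta)-2T\,\|\theta'-\theta\|\,\mathrm{TV}(\mathcal P,\mathcal P'),\tag{14}$$
where TV is the total variation distance.

Both $\mathcal P$ and the linear map $H_\omega$ are determined by $(\theta,c_b)$. By Eqs (11) and (13), the first term of Eq (14) therefore has mean at least
$$-LT\,\frac{b-a}{b\sqrt a}\ \ge\ -2LT\Big(\frac1{\sqrt a}-\frac1{\sqrt b}\Big).$$

For the second term, note that the support of $p_k'$ contains that of $p_k$. Pinsker's inequality, the chain rule, and the bound of relative entropy by the $\chi^2$ divergence give
$$\mathrm{TV}(\mathcal P,\mathcal P')^2\le\frac T2\sum_{k=1}^K\ \sum_{w:\,p_k'(w)>0}\frac{(p_k(w)-p_k'(w))^2}{p_k'(w)}.$$
Given $p_k'$, the count $a\,p_k(w)$ is hypergeometric. So $p_k(w)$ has conditional mean $p_k'(w)$ and conditional variance at most $2p_k'(w)(1/a-1/b)$. It follows that $\mathbb E\,\mathrm{TV}^2\le TKW(1/a-1/b)$. By the Cauchy–Schwarz inequality and Eq (11), the term subtracted in Eq (14) has mean at most $2L\sqrt{KW}\,T^{3/2}(1/a-1/b)$.

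Both bounds telescope over $i$. Eq (12) now gives
$$\text{loss}\ \le\ 2Lt_0+\frac{4LT}{\sqrt{t_0}}+\frac{2L\sqrt{KW}\,T^{3/2}}{t_0}.$$
Choosing $T^{3/4}\le t_0<2T^{3/4}$ completes the proof. ∎

## 6 Conclusions

We have shown that the $\tilde O(\sqrt T)$ guarantee stated for OPT-S-MCKP with unknown distributions does not hold, and that no schedule in the sense of Section 3 restores it. The best schedule has worst-case loss of order $T^{2/3}$, while refreshing at every step can lose $\Omega(T^{3/4}/(\ln T)^{1/4})$. Planning with the fractional relaxation therefore has a statistical advantage as well as a computational one.

The greedy heuristic G-S-MCKP, for which [Tran-Thanh *et al.*, 2015] conjecture $\tilde O(\sqrt T)$ loss, does not share this advantage. It selects the item that would collect the most if used alone from then on. Take deterministic items with (weight, value) pairs $(1,4)$, $(2,5)$ and $(3,7)$, with $T$ even and $C=2T$. In state $(2n,n)$ their scores are $4n$, $5n$ and $7\lfloor2n/3\rfloor$, so it always selects the second and collects $5T$. Alternating the other two collects $11T/2$.

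One gap remains. With shared observations and $R$ much larger than $T^{1/4}$, which includes OPT-S-MCKP itself, we have not proved a matching upper bound. Eq (13) fails there, because the remaining capacity is correlated with the newest observations. Whether this correlation can raise the exponent above $3/4$ is open.

## References

[Badanidiyuru *et al.*, 2013] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, pages 207–216, 2013.

[Bumpensanti and Wang, 2020] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

[Chen, 2026] Z. Chen. Online resource allocation with an endogenous Markov state: Fewer LP solves earn more. arXiv:2610.09577, 2026.

[Chen *et al.*, 2024] Z. Chen, R. Ai, M. Yang, Y. Pan, C. Wang, and X. Deng. Contextual decision-making with knapsacks beyond the worst case. In *NeurIPS*, 2024.

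[Kearns and Singh, 2002] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[Liang *et al.*, 2026] H. Liang, J. Cheng, S. R. Sinclair, and Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.

[Sankararaman and Slivkins, 2021] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In *NeurIPS*, 2021.

[Secomandi, 2008] N. Secomandi. An analysis of the control-algorithm re-solving issue in inventory and revenue management. *Manufacturing & Service Operations Management*, 10(3), 2008.

[Tran-Thanh *et al.*, 2015] L. Tran-Thanh, Y. Xia, T. Qin, and N. R. Jennings. Efficient algorithms with performance guarantees for the stochastic multiple-choice knapsack problem. In *IJCAI*, pages 403–409, 2015.

[Vera *et al.*, 2021] A. Vera, S. Banerjee, and I. Gurvich. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research*, 69(3), 2021.
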